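# Gradient Flow Misses Adversarial Perturbations in Most ReLU Networks with a Narrow Last Layer

Claude

*Autonomous unpublished manuscript*

**Abstract.** Daniely and Schacham proved that in a random ReLU network with rapidly shrinking widths, gradient flow finds an adversarial perturbation of norm $\tilde O(\|x\|/\sqrt d)$. We locate the point at which gradient flow stops working although such perturbations still exist. Give the same networks $m$ classes, and let $k$ be the width of the last hidden layer. The sharp threshold for the existence of a perturbation leading to a prescribed class is $k=4\ln m$. The sharp threshold for gradient flow is $k=8\ln m$. Between the two, if $m$ is polynomial in $d$ and the widths shrink polynomially, every attack that evaluates the network and its derivatives near $x$ needs $\exp(\tilde\Omega(d))$ queries. With two classes, gradient flow fails with probability $(3/4+o(1))^k$, while a perturbation fails to exist with probability $(1/2+o(1))^k$.

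## 1 Introduction

Ever since their discovery by Szegedy et al. [17], adversarial examples have raised two questions: why they exist, and why gradient methods find them. Daniely and Schacham [8] answered both with one theorem. In a random ReLU network of constant depth, in which each layer is much narrower than the previous one, gradient flow of length $\tilde O(\|x\|/\sqrt d)$ flips the sign of the output. One may hope that in such networks the two answers always come together, so that gradient flow finds a small perturbation whenever there is one.

In this paper we show that this is false, and determine where it fails. We keep the architectures of [8], allow $m$ classes, and ask for a perturbation that leads to a prescribed class. If the last hidden layer has between $4\ln m$ and $8\ln m$ neurons, then for most weights, examples and classes, such a perturbation exists at distance $O(\sqrt{\ln m}\,\|x\|/\sqrt d)$, and gradient flow misses it. Both constants are sharp. Above $8\ln m$ the flow succeeds, but as long as the width is $O(\ln m)$ its perturbation is larger than necessary by a constant factor.

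The reason is that half of the last hidden layer is inactive at $x$. A small perturbation can switch these neurons on, but the function near $x$ gives almost no indication of the directions that do so. Accordingly, our lower bounds hold for every loss function and every step size. They also hold for attacks that make exponentially many queries near $x$.

As far as we know, these are the first random networks of constant depth and diverging widths on which gradient methods provably miss a nearby change of label with high probability. This statement needs many classes. With two classes the flow misses only with exponentially small probability, and we find the exact exponent.

### 1.1 Related Work

The width assumption of [8] was relaxed by Bubeck et al. [4] and Bartlett et al. [2], and removed by Montanari and Wu [14]. These papers show that a single gradient step suffices. Daniely [6] and Daniely and Mehalel [7] treat convolutional networks. All of these results concern one output. The negative result in this line of work is that of [2], where very deep networks compute a nearly constant function. There the attack fails because there is nothing to find.

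Shamir et al. [16] consider many classes, but use the $\ell_0$ distance and an algorithm that reads the weights. Bogdanov et al. [3] prove cryptographic hardness of finding distant inputs with unusually close outputs, which is a different task. Grivas et al. [10] study classes that a low-rank output layer can never predict, which is what happens below our first threshold.

In practice, gradient attacks are known to overestimate robustness [1], and ReLU units have been identified as one cause [12]. A common remedy is to replace the derivative of the activation in the backward pass [1, 11]. The mechanism can be seen in a small example.

**Example 1.** Let $h(x)=\sigma(x_1)-\sigma(x_2)$ and $x_0=(1,-1,1,\ldots,1)$. Gradient descent drives $x_1$ to zero, never changes $x_2$, and stops. Yet $h$ is negative at a point within distance $3=3\|x_0\|/\sqrt d$ of $x_0$.

We show that random networks have the same defect, and measure its cost. Our optimal perturbation is one step with the last ReLU derivative replaced by $1$, so this remedy lowers the required width by exactly a factor of two.

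Three ideas in the proofs come from earlier work. Counting the neurons that switch in a ball is from [8]. That Gaussian polytopes contain large balls goes back to Gluskin [9]. Hiding directions by a random rotation is standard in oracle lower bounds [15, 5].

## 2 Preliminaries

**Neural networks.** As in [8], $W_j$ is a $d_{j+1}\times d_j$ matrix for $1\le j\le t$, the depth $t\ge2$ is constant, and $\sigma$ is the ReLU. Put
$$z_2(x)=W_1x,\qquad z_{j+1}(x)=W_j\sigma(z_j(x)),\qquad h=z_{t+1}.$$
We write $d=d_1$, $n=d_{t-1}$, $k=d_t$ and $m=d_{t+1}$. The architecture is *shrinking* if $d_{j+1}=o(d_j)$ for $1\le j<t$.

For $m\ge2$, a point $x$ is *$y$-adversarial* if $h_y(x)>h_j(x)$ for all $j\ne y$. For $m=1$ there are two classes, given by the sign, and $x$ is *adversarial* for an example $x_0$ if $h(x)h(x_0)<0$.

**Random weights.** The matrices are independent, each with i.i.d. centered Gaussian entries. The example $x_0\neq0$ and the target $y$ are fixed in advance. By homogeneity we take $\|x_0\|=\sqrt d$. For a general example, multiply every length below by $\|x_0\|/\sqrt d$. The variances do not affect the results. We take $1/d$ for $W_1$, $2/d_j$ for $W_j$ with $1<j<t$, and $1$ for $W_t$.

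**Gradient flow.** A gradient flow of $f$ is a solution of $\gamma'\in\partial f(\gamma)$ with $\gamma(0)=x_0$. Here $\partial f(x)$ is the convex hull of the gradients of the linear pieces of $f$ that meet at $x$. For many classes we take $f=h_y$, and for two classes $f=-\mathrm{sign}(h(x_0))\,h$. Our positive results hold for every solution.

**Local attacks.** A *local attack* is a measurable, possibly randomized, rule that assigns to a function $h$ a compact set $P(h)$ of visited points. We require that, for the same random seed, $P(h')=P(h)$ whenever $h'$ agrees with $h$ on a neighborhood of $P(h)$.

- The attack has *length $r$* if $P(h)$ is a curve of length at most $r$ that starts at $x_0$.
- It makes *$Q$ queries within radius $r$* if $P(h)$ consists of at most $Q$ points of the ball $B(x_0,r)$.

Gradient descent on any function of the outputs is a local attack, with any step sizes, momentum, projections or restarts. So is gradient flow, if the choice among its solutions is made locally, for instance as the limit of gradient descent when that limit exists. Our negative results about the flow assume such a choice.

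**Convention.** Asymptotic notation refers to $d\to\infty$. Constants may depend on $t$ and on the constant $\kappa$ below.

## 3 Results

### 3.1 Result for Many Classes

Our first result gives the two thresholds.

**Theorem 3.1.** *Assume that the architecture is shrinking, that $m\to\infty$, and that $k/\ln m\to\kappa\in(0,\infty)$. Fix a local attack of length $o(\sqrt n)$. Then w.p. $1-o(1)$:*

1. *If $\kappa<4$, no point of $\mathbb R^d$ is $y$-adversarial.*
2. *If $\kappa>4$, there is a $y$-adversarial point at distance $O(\sqrt{\ln m})$ from $x_0$.*
3. *If $\kappa<8$, the attack visits no $y$-adversarial point.*
4. *If $\kappa>8$, gradient flow of length $O(\sqrt{\ln m})$ reaches a $y$-adversarial point.*

For instance, take one hidden layer of width $\lceil6\ln d\rceil$ and $d$ classes. A perturbation of norm $\tilde O(\|x_0\|/\sqrt d)$ exists, but gradient flow of any length $o(\|x_0\|)$ fails. The bounds are uniform in $x_0$ and $y$, so Markov's inequality gives the following.

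**Corollary 3.1.** *Suppose that $4<\kappa<8$, and fix a distribution on pairs $(x_0,y)$ with $x_0\ne0$. W.p. $1-o(1)$ over the weights, for a $1-o(1)$ fraction of the pairs, there is a $y$-adversarial point within $O(\sqrt{\ln m}\,\|x_0\|/\sqrt d)$ of $x_0$, and gradient flow of length $o(\sqrt n)\,\|x_0\|/\sqrt d$ finds none.*

A loss remains above the second threshold.

**Theorem 3.2.** *In the setting of Theorem 3.1, let $\kappa>8$. There is a constant $c>0$ such that w.p. $1-o(1)$, every $y$-adversarial point that the attack visits is at least $1+c$ times as far from $x_0$ as the nearest one.*

### 3.2 Result for Two Classes

We now return to the setting of [8]. The first two items below show that the assumption $d_t=\omega(1)$ made there is necessary, and quantify the failure probability. The third concerns the maximization problem used in adversarial training [13].

**Theorem 3.3.** *Assume that the architecture is shrinking and $m=1$. Let $r=\omega(\sqrt k)$ and $r=o(\sqrt n)$.*

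1. *If $k\to\infty$, then $B(x_0,r)$ contains no adversarial point w.p. $(1/2+o(1))^k$, whereas gradient flow of length $r$ finds none w.p. $(3/4+o(1))^k$. Every local attack of length $r$ fails w.p. at least $(3/4-o(1))^k$.*
2. *If $k$ is constant, gradient flow of length $r$ fails w.p. $2(3/4)^k-2^{-k}+o(1)$.*
3. *If $k\to\infty$ and $f=-\mathrm{sign}(h(x_0))\,h$, then every local attack of length $r$ satisfies, w.p. $1-o(1)$,*
$$\max_{P(h)}f\le\Big(\tfrac1{\sqrt2}+o(1)\Big)\max_{B(x_0,r)}f .$$

### 3.3 Result for Attacks with Exponentially Many Queries

The high-probability lower bounds above use only one property of the attack. Say that it *wakes* a neuron of the last hidden layer if the input of that neuron is negative at $x_0$ and positive at some visited point. The attack is *blind* if the expected number of neurons that it wakes is $o(k)$.

We will see that short attacks are blind. So are attacks of any length that stay close to $x_0$, unless they make a number of queries that is exponential in the input dimension.

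**Theorem 3.4.** *Assume that $d_{j+1}\le d^{-c}d_j$ for $1\le j<t$ and a constant $c>0$. Let $r=d^{o(1)}$ and $R=\max(r,\ln^t d)$. Every local attack that makes at most $\exp(d/R^{8^t})$ queries within radius $r$ is blind. Consequently, Theorem 3.1(3), Theorem 3.2 and Theorem 3.3(3) hold for these attacks too.*

When $4<\kappa<8$, $m$ is polynomial and $r$ is polylogarithmic, $\exp(\tilde\Omega(d))$ queries are therefore needed. This is optimal up to logarithmic factors in the exponent. Indeed, the proof of Theorem 3.1(2) gives a $y$-adversarial ball of radius $\Omega(\sqrt k)$ inside $B(x_0,O(\sqrt k))$, and a net of size $e^{O(d)}$ hits it. The theorem does not cover attacks that read the weights or query distant points.

## 4 Proofs

### 4.1 Preliminaries and Notation

Let $g_j=z_j(x_0)$, let $D_j$ be the diagonal $0/1$ matrix that marks the positive coordinates of $g_j$, and let $J_j$ be the Jacobian of $z_j$ at $x_0$. Thus $J_2=W_1$, $J_{j+1}=W_jD_jJ_j$ and $J_jx_0=g_j$. We abbreviate $z=z_t$, $g=g_t$, $J=J_t$, and put $A=\{i:g_i>0\}$.

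For a vector $a$, let $a^+=\sigma(a)$, and let $a_S$ be $a$ with the coordinates outside $S$ set to zero. Given $W_1,\ldots,W_{j-2}$, the coordinates of $g_j$ are i.i.d. centered Gaussians. We denote their variance by $s_j^2$.

**Theorem 4.1** ([18, Corollary 5.35]). *Let $p\le q$. W.p. at least $1-2e^{-\lambda^2/2}$, the singular values of a $p\times q$ standard Gaussian matrix lie in $[\sqrt q-\sqrt p-\lambda,\ \sqrt q+\sqrt p+\lambda]$.*

**Lemma 4.1.** *Assume that the architecture is shrinking and $r=o(\sqrt n)$. For every constant $\eta>0$ there is $\epsilon>0$ such that w.p. $1-e^{-\Omega(n)}$:*

1. *$\|W_j\|\le2$ for $j<t$, and $1/2\le s_j\le2$ for $2\le j\le t$.*
2. *$\|J_jJ_j^\top-I\|\le\eta$ for $2\le j\le t$.*
3. *For $1<j<t$, any $\epsilon d_j$ columns of $W_j$ form a matrix of norm at most $\eta$.*
4. *Every linear piece of $z$ in $B(x_0,2r)$ has a Jacobian within $\eta$ of $J$.*

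*Proof.* Let $\epsilon$ be a small constant. Each event below has probability $1-e^{-\Omega(n)}$. The norm bounds follow from Theorem 4.1. Since $s_2=1$ and $s_{j+1}^2=2\|\sigma(g_j)\|^2/d_j$, Bernstein's inequality gives the rest of item 1.

For $1<j<t$, the matrix $D_j$ has $(1/2\pm\epsilon)d_j$ ones and is independent of $W_j$. Hence $\|W_jD_jW_j^\top-I\|=O(\epsilon)$, and likewise $\|W_1W_1^\top-I\|=O(\epsilon)$. Item 2 follows by induction from
$$J_{j+1}J_{j+1}^\top=W_jD_j(J_jJ_j^\top)D_jW_j^\top .$$
Theorem 4.1 and a union bound over at most $(e/\epsilon)^{\epsilon d_j}$ sets of columns bound the norm in item 3 by $O(\sqrt{\epsilon\ln(1/\epsilon)})$.

For $1<j<t$, at most $\epsilon d_j/2$ coordinates of $g_j$ have absolute value below $\epsilon/8$. In the ball we have $\|z_j(x)-g_j\|=O(r)$, so only $O(r^2/\epsilon^2)=o(d_j)$ other coordinates change sign. The activation matrix at $x$ thus differs from $D_j$ in at most $\epsilon d_j$ places. Replacing the activation matrices one at a time and applying the bound of item 3 gives item 4. ∎

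As $k=o(n)$, we may let $\eta$ tend to zero so slowly that items 1, 2 and 4 hold w.p. $1-e^{-\omega(k)}$. We do so in Sections 4.1–4.4. For $x\in B(x_0,r)$ and $\|w\|\le r/2$, we then have
$$\|z(x)-g\|\le(1+o(1))\|x-x_0\|,\qquad z(x_0+J^\top w)=g+w+o(\|w\|),\tag{1}$$
where the last term denotes a vector of that norm. Also $\|J^\top w\|=(1+o(1))\|w\|$.

The next lemma describes gradient flow.

**Lemma 4.2.** *Let $\gamma$ be a gradient flow of $\langle a,\sigma(z(\cdot))\rangle$, and let $T$ satisfy $2T\|a\|\le r$. The length of $\gamma$ up to time $T$ is at most $2T\|a\|$. Moreover, there is $E\in\mathbb R^k_+$ with $\|E\|=O(\eta T\|a\|)$ such that $u=\sigma(z(\gamma(T)))$ satisfies*
$$|u_i-T(a^+_A)_i|\le|g_i|+E_i+Ta_i\,\mathbf 1[\,a_i>0\text{ and }E_i\ge|g_i|\,].$$

*Proof.* By Lemma 4.1(4), inside the ball $\gamma'=J^\top Da+O(\eta\|a\|)$. Here $D$ is diagonal with entries in $[0,1]$, with $D_{ii}=1$ when $z_i>0$ and $D_{ii}=0$ when $z_i<0$. This gives the length bound. It also gives $\frac{d}{ds}z(\gamma(s))=Da+e(s)$ with $\|e(s)\|=O(\eta\|a\|)$. Put $E_i=\int_0^T|e_i(s)|\,ds$. Minkowski's inequality bounds $\|E\|$.

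We always have $0\le u_i\le|g_i|+E_i+Ta_i^+$. This proves the claim when $a_i\le0$ or $E_i\ge|g_i|$. In the remaining case, $a_i>0$ and $E_i<|g_i|$. If $g_i<0$, then $z_i$ stays negative and $u_i=0$. If $g_i>0$, then $z_i$ stays positive and $|u_i-g_i-Ta_i|\le E_i$. ∎

**Lemma 4.3.** *Fix $W_1,\ldots,W_{t-2}$ satisfying Lemma 4.1(1), and a curve of length $r=o(\sqrt n)$ starting at $x_0$. For each $i$, the probability that $z_i<0$ on the entire curve is $1/2-o(1)$. Moreover, every local attack of length $r$ is blind.*

*Proof.* Write $z_i(x)=\langle w_i,\varphi(x)\rangle$, where $w_i$ is the $i$'th row of $W_{t-1}$. The map $\varphi$ is fixed and $O(1)$-Lipschitz, and the entries of $w_i$ have variance at most $2/n$. The expected total variation of $z_i$ along the curve is therefore $O(r/\sqrt n)=o(1)$. Since $g_i\sim\mathcal N(0,s_t^2)$, the first claim follows.

Let $h^{(i)}$ be the network with neuron $i$ deleted. The curve $P(h^{(i)})$ is independent of $w_i$. If $z_i<0$ on it, then $h$ and $h^{(i)}$ agree near it, so $P(h)=P(h^{(i)})$ and neuron $i$ is not woken. This event has probability $1/2-o(1)$ and is contained in the event $g_i<0$, which has probability $1/2$. Thus each neuron is woken w.p. $o(1)$. ∎

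Finally, let $a\in\mathbb R^k$ be a standard Gaussian vector independent of $g$, with $k\to\infty$. By the law of large numbers, w.p. $1-o(1)$,
$$\|a^+\|^2=(\tfrac12+o(1))k,\qquad\|a^+_A\|^2=(\tfrac14+o(1))k,\qquad\|g\|\le3\sqrt k .$$
We will also use the inequality $\|a_S\|^2\le M^2|S|+\sum_ia_i^2\mathbf 1[|a_i|>M]$. It shows that w.p. $1-o(1)$, sets $S$ of size $o(k)$ satisfy $\|a_S\|=o(\sqrt k)$, even if they depend on $a$.

### 4.2 Proof of Theorem 3.1

Let $a_1,\ldots,a_m$ be the rows of $W_t$. From here to the end of Section 4.3, $a=a_y$ and $b=\sqrt{2\ln m}=\Theta(\sqrt k)$.

**Lemma 4.4.** *W.p. $1-o(1)$, all rows have norm $O(\sqrt k)$, and $\max_{j\ne y}\langle a_j,u\rangle\ge(1-o(1))b\|u\|$ for all $u\in\mathbb R^k$. If $v$ is independent of the rows $a_j$ with $j\ne y$, then w.p. $1-o(1)$ also $\max_{j\ne y}\langle a_j,v\rangle\le b\|v\|$.*

*Proof.* The first and last claims are union bounds over the rows. For the second, fix $\epsilon\in(0,1/2)$ and a unit vector $u$. For large $m$, each $\langle a_j,u\rangle$ exceeds $(1-\epsilon)b$ w.p. at least $2m^{-1+\epsilon}$. So none of them does w.p. at most $\exp(-m^\epsilon)$. Take a union bound over an $\epsilon$-net of the sphere of size $(3/\epsilon)^k=m^{O(1)}$. Passing from the net to the sphere costs $O(\epsilon\sqrt k)=O(\epsilon b)$. ∎

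*Items 1 and 3.* Suppose that $x$ is $y$-adversarial, and put $u=\sigma(z(x))$. Then $u\ne0$, and Lemma 4.4 gives $\langle a,u\rangle\ge(1-o(1))b\|u\|$. Since $u\ge0$, this forces $\|a^+\|\ge(1-o(1))b$. That is, $k/2\ge(2-o(1))\ln m$, which proves item 1.

Suppose in addition that $x$ is visited by a blind attack. By Markov's inequality, w.p. $1-o(1)$ all such vectors $u$ are supported on $A\cup S$, for one set $S$ of size $o(k)$. As $\|a_S\|=o(b)$, we get
$$\langle a,u_A\rangle\ge(1-o(1))\,b\,\|u\|.\tag{2}$$
Hence $\|a^+_A\|\ge(1-o(1))b$, that is, $k/4\ge(2-o(1))\ln m$. With Lemma 4.3 this proves item 3.

*Items 2 and 4.* If $v$ depends only on $a$ and $g$, then Lemma 4.4 gives, for all $x$,
$$h_y(x)-\max_{j\ne y}h_j(x)\ge\langle a,v\rangle-b\|v\|-O(\sqrt k)\,\|\sigma(z(x))-v\|.\tag{3}$$
Apply Lemma 4.1 with $r=(kn)^{1/4}$, and let $T$ be a large constant.

For item 2, take $x=x_0+TJ^\top a$ and $w=a^+$. By (1),
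$$\|\sigma(z(x))-Tw\|\le(3+o(1))\sqrt k .\tag{4}$$

For item 4, take $x=\gamma(T)$ and $w=a^+_A$. In Lemma 4.2 we have $\|E\|=o(\sqrt k)$. For every constant $\epsilon>0$, the number of indices with $E_i\ge|g_i|$ is at most
$$\#\{i:|g_i|\le\epsilon\}+\|E\|^2/\epsilon^2\le2\epsilon k+o(k).$$
So there are $o(k)$ such indices, the norm of $a$ on them is $o(\sqrt k)$, and (4) holds again.

In both cases $\langle a,w\rangle=\|w\|^2$, and the assumption on $\kappa$ gives $\|w\|-b=\Omega(\sqrt k)$. By (3) with $v=Tw$, the margin at $x$ is at least $T\cdot\Omega(k)-O(k)$. This is $\Omega(k)$ for large $T$. The distance in item 2 and the length in item 4 are $O(T\sqrt k)$. ∎

The margin is $O(\sqrt k)$-Lipschitz in $x$, so a ball of radius $\Omega(\sqrt k)$ around $x$ is $y$-adversarial, as claimed in Section 3.3.

### 4.3 Proof of Theorem 3.2

Let $\delta\in(0,1/2)$ be a small constant, to be chosen last. No implicit constant below depends on it. Put
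$$M(u)=\langle a,u\rangle-(1-\delta)b\|u\|,\qquad K=\{u\ge0:\ u=u_A,\ M(u)\ge0\}.$$
The function $M$ is concave, positively homogeneous and $O(\sqrt k)$-Lipschitz, so $K$ is a closed convex cone. Let $p$ be the projection of $g^+$ on $K$, and let $\Delta=\|p-g^+\|$.

Since $\langle a,g^+\rangle=o(k)$, we have $M(g^+)=-\Omega(k)$, and so $\Delta=\Theta(\sqrt k)$. Since $\kappa>8$, the cone contains $a^+_A$. Hence
$$\|p\|\ge\langle g^+,a_A^+\rangle/\|a^+_A\|=\Omega(\sqrt k).$$

If a blind attack visits a $y$-adversarial point $x$, then $\sigma(z(x))_A\in K$ by (2). Therefore $\|z(x)-g\|\ge\Delta$, and by (1), $\|x-x_0\|\ge(1-o(1))\Delta$.

We construct a closer point by waking a few neurons. For a small constant $\epsilon$, let $S=\{i:-\epsilon<g_i<0,\ a_i>1\}$. Its size is $\Theta(\epsilon k)$. Put $\theta=c_1\epsilon^2$ for a small constant $c_1$. Let $z'$ equal $(1-\theta)p+\theta g^+$ on $A$, equal $\epsilon$ on $S$, and equal $g$ elsewhere.

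The vectors $p$ and $\mathbf 1_S$ have disjoint supports, so $\|p+\epsilon\mathbf 1_S\|\le\|p\|+\epsilon^2|S|/(2\|p\|)$. Consequently
$$M(\sigma(z'))\ge\epsilon|S|-O(\epsilon^2|S|)-O(\theta k)=\Omega(\epsilon^2k),$$
provided that $c_1$ and $\epsilon$ are small. On the other hand, for $\epsilon$ small in terms of $c_1$,
$$\|z'-g\|^2\le(1-\theta)^2\Delta^2+4\epsilon^2|S|\le(1-\theta/2)\Delta^2 .$$

Now choose $\delta$ much smaller than $\epsilon^2$. Then $v=\sigma(z')$ satisfies $\langle a,v\rangle-b\|v\|=\Omega(\epsilon^2k)$, and it depends only on $a$ and $g$. By (1) and (3), the point $x_0+J^\top(z'-g)$ is $y$-adversarial. Its distance from $x_0$ is at most $(1+o(1))\sqrt{1-\theta/2}\,\Delta$. ∎

### 4.4 Proof of Theorem 3.3

Write $f=\langle a,\sigma(z(\cdot))\rangle$, where $a=\pm W_t^\top$. The sign depends on the weights, so we require each favorable event below for both signs. The event $h(x_0)=0$ has probability $2^{-k}+e^{-\omega(k)}$, and we count it as a failure.

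*Item 1, upper bounds.* Fix $\delta>0$. For a small enough constant $\epsilon>0$, the binomial tail bound shows that
$$G=\{i:g_i\ge\epsilon,\ a_i\ge\epsilon\}$$
has at least $\epsilon k$ elements, except w.p. $(3/4+\delta)^k$. Except w.p. $O(e^{-k})$, both $\|a\|$ and $\|g\|$ are $O(\sqrt k)$.

Apply Lemma 4.2 with a large constant $T$. At most $\|E\|^2/\epsilon^2=o(k)$ indices of $G$ have $E_i\ge g_i$. All terms $a_iu_i$ with $a_i>0$ are nonnegative, so
$$f(\gamma(T))\ge T\epsilon^3k/2-\|a\|(\|g\|+\|E\|)>0.\tag{5}$$
The length used is $O(\sqrt k)\le r$. Thus the flow fails w.p. at most $(3/4+o(1))^k$.

Similarly, at least $\epsilon k$ coordinates of $a$ exceed $\epsilon$, except w.p. $(1/2+\delta)^k$. In that case (1) gives $f(x_0+TJ^\top a)\ge T\epsilon^3k-O(k)>0$.

*Item 1, lower bounds.* W.p. $2^{-k}$ all entries of $W_t$ are positive, and then no adversarial point exists.

Next, let $N$ be the set of negative entries of $W_t$, and run the attack on the network with the neurons in $N$ deleted. Its curve is independent of the rows of $W_{t-1}$ in $N$. By Lemma 4.3, conditionally on everything else, these neurons all have negative input along the curve w.p. at least $(1/2-o(1))^{|N|}$.

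On this event the attack follows the same curve on $h$, and $h\ge0$ along it. Averaging over $N$ gives a failure probability of at least $(1/2+1/4-o(1))^k$.

*Item 2.* By Lemma 4.3, w.p. $1-o(1)$ no neuron is woken. So success requires that $A$ contain both a positive and a negative entry of $W_t$. This event has probability $1-2(3/4)^k+2^{-k}$.

Conversely, on this event $G$ is nonempty and $\|a\|,\|g\|\le1/\epsilon$, apart from a probability that tends to zero with $\epsilon$. For $\epsilon<1/k$ and a large constant $T$, inequality (5) applies, and $r\to\infty$ allows the required length.

*Item 3.* At every point visited by a blind attack, $\sigma(z(x))$ is supported on $A\cup S$ with $|S|=o(k)$. By (1) its norm is at most $(1+o(1))r$. Hence $f(x)\le(1/2+o(1))r\sqrt k$.

On the other hand, take $x=x_0+(1-o(1))\,rJ^\top a^+/\|a^+\|$ in $B(x_0,r)$. By (1), applied with radius $2r$, we have $f(x)\ge(1/\sqrt2-o(1))r\sqrt k$. ∎

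### 4.5 Proof of Theorem 3.4

An attack can learn about neurons that are close to switching, and use them to reach other neurons. We show that this process stays within a small set of neurons in each layer.

Put $\tau_t=1/R$ and $\tau_{j-1}=\tau_j^8$. Let
$$S_j=\{i:|g_{j,i}|\le\tau_j\}\quad(1<j<t),\qquad S_t=\{i:g_i>-\tau_t\}.$$

**The frozen network.** For every neuron of layer $j$ outside $S_j$, replace its ReLU by the linear function, identity or zero, that it uses at $x_0$. Call the resulting network $\hat h$. With $M_{j,l}=W_{j-1}D_{j-1}\cdots D_{l+1}W_l$, the inputs of its neurons are
$$\hat z_j(x)=J_jx+\sum_{1<l<j}M_{j,l}\,\rho_l(x),\qquad\rho_l=(\sigma(\hat z_l)-D_l\hat z_l)_{S_l}.\tag{6}$$

Let $\mathcal F$ consist of $x_0/\sqrt d$ and the rows of $J_j$ indexed by $S_j$, for $2\le j\le t$. Let $V$ be the span of $\mathcal F$, and $\Pi$ the projection on $V$. Note that $\dim V=o(d)$. By induction in (6), the coordinates of $\hat z_j$ in $S_j$ depend on $x$ only through $\Pi x$. The same is therefore true of $\hat h$.

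Call $x$ *quiet* if $|\hat z_{j,i}(x)-g_{j,i}|<\tau_j$ for all $j$ and all $i\notin S_j$. Near a quiet point, $h=\hat h$ and only neurons of $S_t$ are active in the last hidden layer.

**Lemma 4.5.** *W.p. $1-o(1)$, for all $x\in B(x_0,r)$, all $j$ and all $i\notin S_j$, the $i$'th row $u$ of $J_j$ satisfies $\|u\|\le2$ and*
$$|\hat z_{j,i}(x)-g_{j,i}|\le\tau_j/2+|\langle(I-\Pi)u,\,x-x_0\rangle| .$$

*Proof.* Apply Lemma 4.1 with a small constant $\eta$. For $l<t$ we have $\tau_ld_l\ge d^{c-o(1)}$, so Chernoff's bound gives $|S_l|=O(\tau_ld_l)$.

We first bound some matrix entries. If $v$ is independent of $W_p$, then w.p. $1-d^{-5}$ every coordinate of $W_pv$ is $O(\|v\|\sqrt{\ln d/d_p})$. In that case also $\|W_pv\|=O(\|v\|\sqrt{d_{p+1}\ln d/d_p})$.

Iterate this from layer $l$, starting with the standard basis vectors and with the columns of $D_lJ_lJ_l^\top$. Since $J_j=M_{j,l}D_lJ_l$, we find that for $l<j$,
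$$\text{all entries of }M_{j,l}\text{ and of }J_jJ_l^\top\text{ are at most }R/\sqrt{d_l}\text{ in absolute value.}$$
An off-diagonal entry of $J_jJ_j^\top$ is the inner product of a row of $W_{j-1}$ with an independent vector of norm $O(1)$. So its absolute value is at most $R/\sqrt{d_{j-1}}$. Also $|\langle u,x_0/\sqrt d\rangle|=|g_{j,i}|/\sqrt d\le R/\sqrt d$.

Next we show that the Gram matrix of $\mathcal F$ is within $1/2$ of the identity.

- Its diagonal blocks are within $\eta$ of the identity, by Lemma 4.1(2).
- For $l<j$, the corresponding block is a submatrix of the columns $S_l$ of $M_{j,l}D_lJ_lJ_l^\top$. Its norm is $O(\eta)$,  by Lemma 4.1(2) and (3).
- The off-diagonal entries involving $x_0/\sqrt d$ have squared sum $O(\sum_j\|g_j\|^2/d)=o(1)$.

It follows that
$$\|\Pi u\|^2\le2\sum_{v\in\mathcal F}\langle u,v\rangle^2\le2R^2\Big(\frac1d+\sum_{1<l<j}\frac{|S_l|}{d_l}+\frac{d_j}{d_{j-1}}+\sum_{j<l\le t}\frac{d_l}{d_j}\Big)=O(R^2\tau_{j-1}).$$
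The last step uses $\tau_{j-1}=d^{-o(1)}$.

Finally, $\rho_l(x)$ is supported on $S_l$, and $\|\rho_l(x)\|\le\|\hat z_l(x)-g_l\|=O(r)$. Hence $|(M_{j,l}\rho_l(x))_i|=O(Rr\sqrt{\tau_l})$. In (6), these terms and $\langle\Pi u,x-x_0\rangle$ together contribute
$$O(R^2\sqrt{\tau_{j-1}})=O(R^2\tau_j^4)=O(\tau_j/R)\le\tau_j/2.\qquad∎$$

*Proof of Theorem 3.4.* Given the weights, draw $U$ uniformly among the orthogonal maps that fix $V$ pointwise, and replace $W_1$ by $W_1U$.

This preserves the law of the weights. To see it, let $O$ be an independent uniform orthogonal map fixing $x_0$. Replacing $W_1$ by $W_1O$ preserves the law and moves $V$ to $O^\top V$. The map $O^\top UO$ is uniform among those fixing $O^\top V$ pointwise. Finally, $(W_1O)(O^\top UO)=W_1UO$, and given the weights and $U$, the map $UO$ has the law of $O$.

The replacement leaves $V$, the vectors $g_j$, the function $\hat h$ and the estimates in Lemma 4.5 unchanged. In particular, the set $P(\hat h)$ does not depend on $U$. However, each $(I-\Pi)u$ becomes a uniformly oriented vector of norm at most $2$ in $V^\perp$. By concentration on the sphere, for each $x\in P(\hat h)$,
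$$\Pr\big(|\langle(I-\Pi)u,x-x_0\rangle|\ge\tau_2/2\big)\le2\exp\big(-\Omega(d\tau_2^2/R^2)\big).$$

Since $\tau_2=R^{-8^{t-2}}$, this allows a union bound over $\exp(d/R^{8^t})$ queries and at most $d$ neurons. So w.p. $1-o(1)$ every point of $P(\hat h)$ is quiet.

Locality now gives $P(h)=P(\hat h)$. Every woken neuron then lies in $S_t\setminus A$, whose expected size is $o(k)$. Thus the attack is blind. The three lower bounds named in the theorem used only blindness and $P(h)\subset B(x_0,r)$ with $r=o(\sqrt n)$, so they follow. ∎

## 5 Open Question

The lower bound $8\ln m$ holds for every loss, but we matched it only for the flow that increases the target output. We expect that gradient flow on the cross-entropy loss has the same threshold. It would also be interesting to treat $k=\Theta(n)$. There a short trajectory wakes a constant fraction of the neurons by accident, and Lemma 4.3 no longer applies.
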